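\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact UAV Circumnavigation in Unknown Steady Incompressible Wind Using Exact Range and Noisy Range Rate Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that persistent noise in the range rate need not leave any steady-state error in circumnavigation. A UAV with constant airspeed measures its range to a target exactly and its range rate in white noise. The wind is smooth, steady and unknown, apart from a bound on its speed that is below the airspeed and a bound on the turn rate needed to fly the desired circle. We give one explicit memoryless control algorithm. If the wind is incompressible, in particular if it is constant, the UAV converges to the desired orbit almost surely from every initial state not tangent to the circle, and the radial error decays like $1/t$ up to logarithms. If the mean divergence $\lambda$ of the wind along the orbit is negative, it converges with exponent $2\lambda/3$. For almost every initial state, both rates are optimal among controllers with bounded, piecewise Lipschitz coefficients that may filter noisy measurements arbitrarily but do not store the exact range. If $\lambda>0$, no such controller converges. In still air we also find the optimal constant, which is attained by a time-dependent gain.
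\end{abstract}

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) that has lost GPS may still be required to circle a target at a prescribed distance. This task is known as circumnavigation. Range and range rate are attractive measurements for it because they refer to no coordinate frame. Two disturbances stand in the way of an accurate orbit: the range rate is noisy, and the wind is unknown.

In~\cite{Shames}, the target is localized from range measurements by a vehicle that knows its own position. In~\cite{Cao13}, position information is dispensed with by using the range rate in place of the bearing angle. A sliding mode controller for a moving target is given in~\cite{Matveev}, and the controller of~\cite{Dong} follows a moving target with bounded error. In~\cite{Cao15,Dong,Singh}, the range rate is replaced by the output of a differentiator or filter. The exact convergence results in these works assume noise-free signals.

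Hashemi, Cao, Casbeer and Yin~\cite{Hashemi} introduced the stochastic model studied here, in which the turn rate is a memoryless function of the exact range and a noisy range rate. They gave a recurrence result in still air and simulated the effect of constant wind. Since their diffusion coefficient does not vanish on the orbit, they proposed moment stability of a surrounding set as the next goal, along with a formal analysis in wind. This leaves open how much error the noise and the wind actually force on the UAV.

In this paper, we show that the answer is governed by the mean divergence $\lambda$ of the wind along the orbit. We consider smooth steady winds that are slower than the UAV and in which the circle can be flown with a known bound on the turn rate. One memoryless algorithm, different from that of~\cite{Hashemi}, drives the error to zero almost surely and in every moment, both in incompressible wind and when $\lambda<0$. We then prove lower bounds, valid for almost every initial state, for the class of controllers defined in Section~\ref{sec:sde}. These may remember all noisy measurements and may be designed for the particular wind. The bounds show that our rates are optimal and that convergence is impossible when $\lambda>0$. The class excludes memory of the \emph{exact} range. A controller with such memory can differentiate the range and ignore the noisy sensor, so our lower bounds do not apply to the range-only designs of~\cite{Cao15,Dong,Singh}.

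The proofs draw on two older ideas. Our Lyapunov function is an approximate invariant of the kind Lazutkin used near the boundary of a billiard~\cite{Lazutkin}, corrected for noise by the perturbed test function method~\cite{Kushner}. The deterministic motion of a particle whose turn rate switches across a curve is studied in~\cite{Gasiorek}. Our lower bounds count phase volume, as the data rate theorem does~\cite{Nair}, and inequality~\eqref{volume} is an analogue of the fluctuation identity of Sagawa and Ueda~\cite{Sagawa}.

Section~\ref{sec:form} gives the dynamics, and Section~\ref{sec:control} develops the control algorithm. Section~\ref{sec:analysis} formulates the stochastic differential equation (SDE) and proves convergence. Section~\ref{sec:limits} contains the lower bounds and the optimal constant in still air. Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem Formulation}\label{sec:form}

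Place the target at the origin. The state $z=(X,\psi)$ consists of the position and heading of the UAV, and
\begin{equation}\label{dynamics}
\dot X=Ve(\psi)+w(X),\qquad \dot\psi=u,\qquad e(\psi)=(\cos\psi,\sin\psi),
\end{equation}
where $V$ is the airspeed and $w$ is the wind. A constant $w$ also describes a target moving at constant velocity. Volume and ``almost every'' refer to the measure $dz=dX\,d\psi$.

Let $r=|X|$, $n=X/r$ and $\rho=r-r_d$, where $r_d$ is the desired radius. As in~\cite{Hashemi}, $\phi$ is the polar angle of $X$ and $\theta=\pi-\phi+\psi$ is the bearing angle. The range rate is $v=\dot r=-V\cos\theta+n\cdot w$, and
\begin{equation}
\dot v=A+bu,\qquad A=\frac{|\dot X|^2-v^2}{r}+n\cdot(\nabla w)\dot X,\qquad b=\partial_\psi v=V\sin\theta .
\end{equation}
If $|w|\le W<V$, the states with $\rho=v=0$ form two closed curves, on which $|b|\ge\sqrt{V^2-W^2}$. The desired orbit $\Gamma$ is the clockwise one, where $b>0$. We call the other one $\Gamma^-$. On either curve, the turn rate that keeps the UAV on the circle is $u_*=-A/b$. The following is assumed throughout.

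\begin{assumption}
The wind is smooth with bounded gradient, $|w|\le W<V$, and $|u_*|\le u_0$ on $\Gamma\cup\Gamma^-$.
\end{assumption}

For constant winds one may take $u_0=(V+W)^2/(Vr_d)$. Indeed, the tangential wind component $w_T$ satisfies $|w_T|/|b|\le W/V$ on both curves, and $|u_*|\le(|b|+|w_T|)^2/(r_d|b|)$.

Parametrize $\Gamma$ by the time of flight $\tau$, which has some period $T_0$. We extend $\tau$ off $\Gamma$ as a function of $\phi$. The mean divergence of the wind is
\begin{equation}
\lambda=\frac1{T_0}\int_0^{T_0}\dv w(X(\tau))\,d\tau .
\end{equation}
The objective is the event $\C=\{\operatorname{dist}(z_t,\Gamma)\to0\}$. On $\C$ the UAV circles clockwise with $r\to r_d$ and $\dot r\to0$. The accumulated errors are
\[
R_T=\int_0^T|\rho|\,dt,\qquad S_T=\int_0^Tv^2\,dt .
\]

\section{The Control Algorithm}\label{sec:control}

We use a law of the form $u=f(r)-k(r)\tilde v$, where $\tilde v$ is the measured range rate. The law of~\cite{Hashemi} has this form with constant $k$.

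\subsection{Control Near the Orbit}

In wind, $u_*$ varies around the orbit in an unknown way. We therefore let $f$ switch between $\bar u$ inside the circle and $-\bar u$ outside it, where $\bar u>u_0$. This makes the UAV oscillate across the circle, with $|\rho|$ and $v^2$ of a common size $E$.

The gain $k$ damps the oscillation at a rate of order $kE$, while the noise feeds it at a rate of order $\sigma^2k^2$. If $k$ is a small multiple of $|\rho|$, both effects have order $E^2$ and the damping wins. This suggests $E\approx1/t$, so that the UAV generates the decreasing gain of stochastic approximation~\cite{Robbins} without a clock. The difficulty is that the wind changes $E$ at a rate of order $E$, which is far larger than the damping. We shall have to show that these changes cancel to high order.

\subsection{Control Far From the Orbit}

Far from the circle we ask for the closing speed $V_0=(V-W)/2$, which is available in any wind direction. Blending the two regimes gives
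\begin{equation}\label{law}
k(r)=k_0\big(1-e^{-|\rho|/r_d}\big),\qquad
f(r)=-\bar u\,e^{-|\rho|/r_d}\sgn\rho-V_0k(r),
\end{equation}
with
\begin{equation}\label{gain}
\bar u>u_0,\qquad
0<k_0<\min\Big\{\frac{\bar u}{V_0},\ \frac{r_d(\bar u-u_0)}{\sigma^2},\ \frac{V_0^2}{2V\sigma^2}\Big\}.
\end{equation}
Here $\sigma>0$ is the noise level. Note that $|f|\le\bar u$, and that the design depends on the wind only through $W$ and $u_0$.

\section{Measurement Error Analysis}\label{sec:analysis}

\subsection{SDE Formulation}\label{sec:sde}

For the sake of the lower bounds we allow more than memoryless laws. Let $\xi,\xi_0$ be independent standard Brownian motions, let $\sigma_0>0$, and let
\begin{equation}\label{sde}
dY=v\,dt+\sigma\,d\xi,\qquad dZ=\rho\,dt+\sigma_0\,d\xi_0,\qquad
d\psi=f(t,r)\,dt-k(t,r)\,dY .
\end{equation}
A law is \emph{admissible} if the following hold.
\begin{itemize}
\item Besides $t$ and the current exact range, $f$ and $k$ depend only on the past of $(Y,Z)$, in a progressively measurable way.
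\item Both are bounded, $k$ is Lipschitz in $r$, and $f$ is Lipschitz in $r$ apart from jumps at finitely many fixed radii $r_j>0$. All constants are uniform in $t$ and $(Y,Z)$.
\end{itemize}
Thus any causal filter of noisy range and range rate may be used. The law~\eqref{law} is admissible and uses neither $Z$ nor the past.

Let $\Sigma=\bigcup_j\{r=r_j,\ v=0\}$. From $z\notin\Sigma$, solving a Lipschitz equation between successive crossings of the circles $r=r_j$ determines the trajectory until the first time $\zeta$ at which it reaches $\Sigma$. Crossings cannot accumulate before $\zeta$, by Rolle's theorem. For laws with memory, we carry out this construction under a reference measure $\mathbb{Q}$ for which $(Y/\sigma,Z/\sigma_0)$ is a standard Brownian motion. The law $\mathbb{P}_z$ of~\eqref{sde} is then obtained by Girsanov's theorem.

By It\^o's formula,
\begin{gather}
dv=\mu\,dt-\sigma kb\,d\xi,\qquad \mu=A+b(f-kv)+\tfrac12\sigma^2k^2V\cos\theta,\label{dv}\\
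d(\rho v)=(v^2+\rho\mu)\,dt-\sigma kb\rho\,d\xi .\label{virial}
\end{gather}
Since $|\partial_\psi v|$ is bounded below where $v$ is small, for any fixed radius $r'>0$ and small $x,y$ we have
\begin{equation}\label{box}
\vol\{|r-r'|\le x,\ |v|\le y\}\le Cxy .
\end{equation}
Here and below, $C$ and $c$ denote positive constants that may change from line to line. We often use the fact that a continuous local martingale satisfies $M_t=O(1)+o(\langle M\rangle_t)$ almost surely (a.s.).

\begin{lemma}[Phase Volume]\label{lem:volume}
For an admissible law and almost every initial state, $\zeta=\infty$ a.s. Moreover, for every $t$ and every Borel set $B$,
\begin{equation}\label{volume}
\int\E_z\big[\mathbb{I}_{\{z_t\in B\}}e^{-H_t}\big]\,dz\le\vol B,
\end{equation}
where
\[
H_t=\int_0^t\Big(\frac{v^2}{2\sigma^2}+\frac{\rho^2}{2\sigma_0^2}-\dv w\Big)ds
+\int_0^t\frac{v}{\sigma}\,d\xi+\int_0^t\frac{\rho}{\sigma_0}\,d\xi_0 .
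\]
\end{lemma}

\begin{proof}
Work under $\mathbb{Q}$, where the measurements do not depend on $z$, and put $\Delta_t=\int_0^t\dv w\,ds$. We claim that for Borel $g\ge0$,
\begin{equation}\label{liouville}
\int\E^{\mathbb{Q}}_z\big[\mathbb{I}_{\{t<\zeta\}}g(z_t)e^{\Delta_t}\big]\,dz\le\int g\,dz .
\end{equation}
Divide $[0,t]$ into short steps. On each step, first move $X$ with $\psi$ frozen, and then add $\int f\,ds-\int k\,dY$ to $\psi$ with $X$ frozen. For fixed measurements, the first map has Jacobian $\exp\int\dv w\,ds$. The second is a shear and preserves volume. Hence this scheme satisfies~\eqref{liouville} with equality and without the indicator.

For Lipschitz coefficients the scheme converges uniformly in probability, by the usual Gronwall argument. Convergence persists on $\{t<\zeta\}$, by induction over the finitely many crossings. Indeed, near a crossing the range rate of the scheme is bounded away from zero, so the time during which it uses the wrong branch of the bounded function $f$ tends to zero. Fatou's lemma gives~\eqref{liouville} for continuous $g$, and the Borel case follows by regularity of measures.

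Next let $\chi\ge0$ be a smooth bump function with $\chi(0)=1$, and set $g_\delta=\sum_j\chi((r-r_j)/\delta^3)\chi(v/\delta)$. The drift of $g_\delta(z_t)$ is $O(\delta^{-2})$. It is supported in a set $B_\delta$ of volume $O(\delta^4)$, by~\eqref{box}. Stopping at $\zeta$ gives
\[
\mathbb{Q}_z(\zeta\le T)\le g_\delta(z)+C\delta^{-2}\int_0^T\mathbb{Q}_z(t<\zeta,\ z_t\in B_\delta)\,dt .
\]
By~\eqref{liouville}, the integral of the right side over $z$ is $O(\delta^2)$. Letting $\delta\to0$ proves the first assertion. Finally, $e^{-H_t}=e^{\Delta_t}\,d\mathbb{Q}/d\mathbb{P}_z$ on events up to time $t$, so~\eqref{liouville} gives~\eqref{volume}.
\end{proof}

\subsection{A Convergence Result}

\begin{theorem}\label{thm:main}
Use the law~\eqref{law}--\eqref{gain}, and suppose that either
\begin{itemize}
\item[(a)] $\dv w=0$ in a neighborhood of the circle $r=r_d$, or
\item[(b)] $\lambda<0$.
\end{itemize}
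Then from every $z_0\notin\Gamma\cup\Gamma^-$ the trajectory exists for all time and converges to $\Gamma$ a.s. The probability that it ever leaves a given neighborhood of $\Gamma$ tends to zero as $z_0\to\Gamma$. In case (a), a.s.
\[
|\rho_t|+v_t^2=O\Big(\frac{\log^2t}{t}\Big),\qquad R_T+S_T=O(\log T).
\]
In case (b), $t^{-1}\log(|\rho_t|+v_t^2)\to2\lambda/3$ a.s.
\end{theorem}

\begin{corollary}[Convergence of Moments]\label{cor:moments}
Under the same hypotheses, $\E|r_t-r_d|^p\to0$ for every $p>0$. With $u_0=(V+W)^2/(Vr_d)$, this holds in every constant wind of speed at most $W$.
\end{corollary}

The generator of the closed loop is $\Lop=\F+\D$, where
\[
\F=(Ve+w)\cdot\nabla_X+f\partial_\psi,\qquad
\D=-kv\,\partial_\psi+\tfrac12\sigma^2k^2\partial_\psi^2 .
\]
We first construct a Lyapunov function near $\Gamma$. It will be continuous, and smooth on each side of $\rho=0$. It\^o's formula applies to such a function because the crossings are isolated.

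\begin{lemma}\label{lem:local}
In cases (a) and (b) there are such a function $J$ and a constant $\gamma>0$ for which, near $\Gamma$,
\begin{equation}\label{lyap}
c(|\rho|+v^2)\le J\le C(|\rho|+v^2),\qquad \Lop J\le-\gamma J^2,\qquad (k\,\partial_\psi J)^2\le CJ^3 .
\end{equation}
In case (a), $\Lop J\ge-CJ^2$. In case (b), $\Lop J=\frac23\lambda J+O(J^{3/2})$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} Since $b>0$, we may use $(\rho,v,\tau)$ as coordinates near $\Gamma$. Then $\partial_\psi=b\,\partial_v$. Below, $\pm$ refers to the sign of $\rho$. With $b$ and $u_*$ evaluated on $\Gamma$, put
\[
a_\pm(\tau)=b(\bar u\pm u_*)\ge b(\bar u-u_0)>0,\qquad E=\tfrac12v^2+a_\pm|\rho| .
\]
Let $O_j$ denote the functions that are smooth up to the boundary on each side and bounded by $CE^{j/2}$. Give $\rho$ weight 2 and $v$ weight 1. By Taylor's theorem, such a function is on each side a polynomial of weight $j$, with coefficients depending on $\tau$, plus an element of $O_{j+1}$. For some smooth $\beta_\pm(\tau)$,
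\[
\F=\F_0+(1+O_1)\partial_\tau+(\beta_\pm v+O_2)\partial_v,\qquad \F_0=v\partial_\rho\mp a_\pm\partial_v .
\]
The operator $\F_0$ lowers the weight by one and annihilates $E$. The operator $\F-\F_0$ maps $O_j$ to $O_j$, and $\D$ maps $O_j$ to $O_{j+2}$.

\emph{Step 2: averaging over one oscillation.} Let $Q\in O_j$, and write its leading polynomials as $Q_\pm(E,v)$. Put $\alpha=1/a_++1/a_-$ and $p_\pm=1/(\alpha a_\pm)$. Define $[Q]=0$ for odd $j$, and
\[
[Q](\tau)=\sum_\pm p_\pm\int_0^1Q_\pm(1,\sqrt2\,s)\,ds\qquad\text{for even }j.
\]
We claim that there is a \emph{continuous} $P\in O_{j+1}$ with
\begin{equation}\label{fast}
Q+\F P=[Q]E^{j/2}+O_{j+1}.
\end{equation}
Indeed, the polynomials
\[
P_\pm=\pm\frac1{a_\pm}\int_0^v\big(Q_\pm(E,s)-[Q]E^{j/2}\big)\,ds
\]
satisfy $\F_0P_\pm=[Q]E^{j/2}-Q_\pm$. On $\rho=0$ both are multiples of $v^{j+1}$. For even $j$ they agree there, by the definition of $[Q]$. For odd $j$ we make them agree by adding a $\tau$-dependent multiple of $E^{(j+1)/2}$ to $P_+$. This proves~\eqref{fast}.

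For the polynomials $v^2$, $a_\pm|\rho|$, $a_\pm|\rho|v^2$ and $a_\pm^2\rho^2$, the integral in the definition of $[Q]$ equals $\frac23$, $\frac23$, $\frac4{15}$ and $\frac8{15}$ respectively.

\emph{Step 3: the leading effect of the wind.} We have $\F E=a_\pm'|\rho|+\beta_\pm v^2+O_3$, so
\[
[\F E]=\tfrac23\sum_\pm p_\pm\Big(\frac{a_\pm'}{a_\pm}+\beta_\pm\Big)
=\tfrac23\Big(-\frac{\alpha'}{\alpha}+\sum_\pm p_\pm\beta_\pm\Big).
\]
Write $dz=\vartheta\,d\rho\,dv\,d\tau$, with $\vartheta$ smooth and positive. Since $f$ does not depend on $\psi$, the divergence of $\F$ is $\dv w$ on each side. Evaluating it on $\Gamma$ in the new coordinates gives
\[
\dv w=\beta_\pm\mp a_\pm\partial_v\log\vartheta+\partial_\tau\log\vartheta .
\]
Average these two identities with weights $p_\pm$. The middle terms cancel because $p_+a_+=p_-a_-$. Hence $[\F E]=\frac23\big(\dv w-(\log\alpha\vartheta)'\big)$ along $\Gamma$. The function
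\[
m(\tau)=(\alpha\vartheta)^{2/3}\exp\Big(-\tfrac23\int_0^\tau(\dv w-\lambda)\,ds\Big)
\]
is positive and periodic, and $m'/m+[\F E]=\frac23\lambda$. Take $P$ from~\eqref{fast} with $Q=\F E$, and set $J_1=m(E+P)$. Then
\begin{equation}\label{J1}
\F J_1=\tfrac23\lambda J_1+O_3 .
\end{equation}
Since $\D J_1\in O_4$, case (b) holds with $J=J_1$.

\emph{Step 4: cancellation in incompressible wind.} In case (a), $\F J_1\in O_3$. Using~\eqref{fast} with $j=3$, we obtain a continuous $J_2=J_1+O_4$ with $\F J_2\in O_4$. This is the order of the damping, so one more cancellation is needed.

For $Q\in O_4$, let $\overline Q$ be the mean of $[Q]/m^2$ over $\tau$. Choose a periodic $\chi$ with $\chi'=\overline Q-[Q]/m^2$, and add $\chi J_1^2$ to the function $P$ of~\eqref{fast}. This gives a continuous $\hat P\in O_4$ with
\begin{equation}\label{slow}
Q+\F\hat P=\overline Q\,J_1^2+O_5 .
\end{equation}
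Taking $Q=\F J_2$ produces $J_3=J_1+O_4$ with $\F J_3=qJ_1^2+O_5$ for a constant $q$. For small $s>0$, apply the divergence theorem to the field $(s-J_3)_+\F$ on each side of $\rho=0$. The boundary terms cancel, because $J_3$ and the normal component of $\F$ are continuous. As $\F$ is divergence free,
\[
\int_{\{J_3<s\}}\F J_3\,dz=0 .
\]
If $q\ne0$, the integrand would have a fixed sign for small $s$. Therefore $q=0$.

\emph{Step 5: damping against noise.} Let $\kappa=k_0/r_d$, so that $k=\kappa|\rho|+O_4$. Then
\[
Q:=\Lop J_3=-\kappa mb|\rho|v^2+\tfrac12\sigma^2\kappa^2mb^2\rho^2+O_5,
\qquad
[Q]=-\frac{4\kappa mb}{15}\sum_\pm\frac{p_\pm}{a_\pm}\Big(1-\frac{\sigma^2\kappa b}{a_\pm}\Big).
\]
By~\eqref{gain}, $\sigma^2\kappa b<a_\pm$, so $\overline Q<0$. Take $\hat P$ from~\eqref{slow} for this $Q$, and set $J=J_3+\hat P$. Since $\D\hat P\in O_6$, we get $\Lop J=\overline Q\,J^2+O_5$. In both cases the remaining bounds in~\eqref{lyap} follow from $J=mE+O_3$ and $k\in O_2$.
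\end{proof}

We shall use two standard results on SDEs whose coefficients are smooth and bounded with bounded derivatives. By H\"ormander's theorem~\cite[Sec.~2.3]{Nualart}, the solution has a density at positive times if the noise field and its iterated brackets with the drift and noise fields span the tangent space at the initial point. By the support theorem~\cite[Ch.~VI, Sec.~8]{Ikeda}, every uniform neighborhood of a path obtained by replacing the noise with a smooth input has positive probability. No Stratonovich correction is needed, since $k$ does not depend on $\psi$. We apply both results within compact subsets of $D=\{z:r\ne0,\ r\neq r_d\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:moments}]
\emph{Step 1: existence.} In $D$ we have $k>0$. Modulo $\partial_\psi$, the first two brackets of $k\partial_\psi$ with the drift are nonzero multiples of $e'\cdot\nabla_X$ and $e\cdot\nabla_X$. The speed is bounded, so from $z_0\in D$ the state has a density at small times. Lemma~\ref{lem:volume} and the Markov property give $\zeta=\infty$ a.s. From any other $z_0\notin\Gamma\cup\Gamma^-$, the trajectory enters $D$ immediately, and the same conclusion follows.

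\emph{Step 2: local convergence and rates.} Let $U=\{J<j_0\}$ be a small neighborhood of $\Gamma$ in which Lemma~\ref{lem:local} holds, and let $T_U$ be its exit time. For $z_0\in U$, the process $J$ stopped at $T_U$ is a supermartingale. Thus $\mathbb{P}(T_U<\infty)\le J(z_0)/j_0$, which is the stability claim.

The process $J\,\mathbb{I}_{\{t<T_U\}}$ is also a supermartingale. By~\eqref{lyap} and Jensen's inequality its mean $g(t)$ satisfies $dg\le-\gamma g^2dt$, so $g(t)\le1/(\gamma t)$. By the maximal inequality, it exceeds $i^22^{-i}$ after time $2^i$ with probability at most $1/(\gamma i^2)$. Hence $J=O(t^{-1}\log^2t)$ a.s. on $\{T_U=\infty\}$.

Before $T_U$,
\[
d\log J=\frac{\Lop J}{J}\,dt+dM-\tfrac12d\langle M\rangle,\qquad d\langle M\rangle\le CJ\,dt .
\]
In case (b) this gives $t^{-1}\log J\to2\lambda/3$ on $\{T_U=\infty\}$. In case (a) it gives
\[
(\gamma-o(1))\int_0^TJ\,dt\le\log\frac1{J(z_T)}+O(1).
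\]
In that case we also have $\Lop(1/J)\le C$. So $1/J$ reaches $4^i$ before time $2^i\wedge T_U$ with probability $O(2^{-i})$. Therefore $\log(1/J(z_T))=O(\log T)$, and $\int_0^TJ\,dt=O(\log T)$.

On $\C$ the trajectory stays in $U$ from some integer time on. By the Markov property, the stated rates hold a.s. on $\C$. It remains to show that $\mathbb{P}(\C)=1$.

\emph{Step 3: no escape.} Let $\theta_0=\sqrt{2V_0/V}$. For $|\theta|\le\theta_0$ we have $V\cos\theta\ge W+V_0$, and so $v+V_0\le0$. Choose a smooth nondecreasing $\Theta$ such that $\Theta(\theta+2\pi)=\Theta(\theta)+2\pi$, $\Theta'$ is supported in $|\theta|\le\theta_0$ modulo $2\pi$, and $|\Theta''|\le4V/V_0$. This is possible because a triangle of area $2\pi$ on that interval has slope $\pi V/V_0$. Put
\[
\V=r+\frac{\theta-\Theta(\theta)}{k_0}.
\]
As $r\to\infty$, the drift of $\theta$ is $-k_0(v+V_0)+o(1)$. Thus
\[
\Lop\V=-V_0+\Theta'\cdot(v+V_0)-\tfrac12\sigma^2k_0\Theta''+o(1)
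\le-V_0+\frac{2\sigma^2k_0V}{V_0}+o(1),
\]
and the constant on the right is negative by~\eqref{gain}. Both $\V-r$ and the diffusion coefficient of $\V$ are bounded. For small $\delta$, multiplying $e^{\delta\V}$ by a cutoff that vanishes for $r\le2r_d$ therefore gives a function $G$ with $\Lop G\le C-cG$. Consequently
\begin{equation}\label{expmoment}
\sup_t\E e^{\delta r_t}<\infty .
\end{equation}

\emph{Step 4: only two limits are possible.} By Step 2, $\mathbb{P}_z(\C)\ge\frac12$ on $\{0<J<j_0/2\}$, and this set meets both components of $D$. Since $|w|<V$, each direction of the ground velocity corresponds smoothly to exactly one heading. Every smooth regular curve can therefore be flown. As $k>0$ in $D$, any two states in one component are joined within it by a path with smooth noise input. The support theorem and continuous dependence on the initial state show that $\mathbb{P}_z(\C)$ is bounded below on each compact subset of $D$.

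By L\'evy's zero--one law, $\mathbb{P}_{z_t}(\C)\to0$ along rational times a.s. on the complement of $\C$. On that event, $r_t$ must therefore tend to $0$, $r_d$ or $\infty$. The limit $\infty$ is excluded by~\eqref{expmoment} and Fatou's lemma. The limit $0$ is excluded because
\[
d(X\cdot e)=(V+w\cdot e+O(r))\,dt+O(r)\,d\xi
\]
would force $X\cdot e\to\infty$.

Suppose $r_t\to r_d$. Near the circle the coefficients in~\eqref{dv} are bounded. So after any stopping time at which $|v|\ge\delta$ and $|\rho|\le r_d/2$, we have $|v|\ge\delta/2$ for a fixed duration with conditional probability at least $\frac12$. This moves $r$ by a fixed amount. The conditional Borel--Cantelli lemma gives $v_t\to0$. Thus the trajectory converges a.s. to $\Gamma$ or to $\Gamma^-$.

\emph{Step 5: the reverse orbit repels.} Near $\Gamma^-$ we have $b<0$, and~\eqref{dv} gives
\begin{equation}\label{repel}
\mu\sgn\rho\ge|b|(\bar u-u_0)-o(1)\ge c .
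\end{equation}
Let $y=\rho v$, $N=(\rho^2+v^4)^{1/4}$ and $\Lop_1=v\partial_\rho+\mu\partial_v$. Then $\Lop_1y\ge cN^2$ and $|\Lop_1N^6|\le CN^5$. Put $K=y^2+\delta^2N^6$ and $G=yK^{-1/3}$. Using $\delta|y|N^3\le K$,
\[
\Lop_1G=K^{-4/3}\Big[\big(\tfrac13y^2+\delta^2N^6\big)\Lop_1y-\tfrac13\delta^2y\,\Lop_1N^6\Big]
\ge\tfrac13(c-C\delta)N^2K^{-1/3}.
\]
For a small fixed $\delta$ this is bounded below by a positive constant, because $K\le2N^6$. The function $G$ is homogeneous of weight one and $k=O(N^2)$. Hence the second-order term of $\Lop G$ is $O(N^3)$, and the diffusion coefficient of $G$ is $O(N^2)$. Convergence to $\Gamma^-$ would thus force $G(z_t)\to\infty$, although $G=O(N)$.

This proves $\mathbb{P}(\C)=1$. The corollary follows because~\eqref{expmoment} gives uniform integrability.
\end{proof}

\begin{remark}[Size of the Noise]
The noise need not be small. A larger $\sigma$ only requires a smaller $k_0$, and an upper bound for $\sigma$ suffices in~\eqref{gain}. Likewise, $W$ may be arbitrarily close to $V$, and $\bar u$ arbitrarily close to $u_0$.
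\end{remark}

\section{Limits of Performance}\label{sec:limits}

\subsection{Lower Bounds in Wind}

We now show that neither filtering nor knowledge of the wind improves the rates of Theorem~\ref{thm:main}, and that some condition on the divergence is necessary.

\begin{theorem}\label{thm:lower}
For every admissible law and almost every initial state, the following hold a.s.
\begin{itemize}
\item[(a)] If $\dv w=0$ near the circle, then on $\C$
\[
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{3\sigma^2}{\bar a},\qquad
\bar a=V(u_0+\sup|f|)+\tfrac12\sigma^2W\sup k^2 .
\]
\item[(b)] If $\lambda<0$, then $\limsup_{t\to\infty}t^{-1}\log|\rho_t|\ge2\lambda/3$ on $\C$.
\item[(c)] If $\lambda>0$, there is a neighborhood of $\Gamma$, not depending on the law, such that the trajectory is outside it at arbitrarily large times. In particular, $\mathbb{P}_z(\C)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
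Let $I_i$ be time intervals, $B_i$ Borel sets and $x_i$ real numbers, all deterministic. Let $\mathcal{A}_i$ be the event that $z_t\in B_i$ and $H_t\le x_i$ for at least half of the times $t\in I_i$. Averaging~\eqref{volume} over $I_i$ gives $\int\mathbb{P}_z(\mathcal{A}_i)\,dz\le2e^{x_i}\vol B_i$. Hence, for almost every $z$,
\begin{equation}\label{BC}
\sum_ie^{x_i}\vol B_i<\infty\quad\Longrightarrow\quad\text{a.s. only finitely many }\mathcal{A}_i\text{ occur.}
\end{equation}
Also choose a periodic $\chi$ with $\chi'=\dv w-\lambda$ along $\Gamma$. Near $\Gamma$,
\begin{equation}\label{meandiv}
\dv w(X_t)=\lambda+\frac{d}{dt}\chi(\tau_t)+O(|\rho|+|v|),
\end{equation}
with a constant that does not depend on the law.

(c) Choose a bounded neighborhood $B$ of $\Gamma$ in which both the error in~\eqref{meandiv} and $v^2/(2\sigma^2)+\rho^2/(2\sigma_0^2)$ are at most $\lambda/4$. A trajectory that eventually stays in $B$ has $H_t\le-\lambda t/2+o(t)$. This contradicts~\eqref{BC} with $I_i=[i,i+1]$, $B_i=B$ and $x_i=-\lambda i/4$.

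(b) On $\C$, \eqref{meandiv} gives $H_t=|\lambda|t+o(t)$. Suppose that $|\rho_t|\le e^{-\beta t}$ for all large $t$, with a rational $\beta>2|\lambda|/3$. Integrate~\eqref{virial} over $I_i=[i,i+1]$. With $\rho$ truncated at $\pm e^{-\beta i}$, the stochastic integral has variance $O(e^{-2\beta i})$, so it is eventually at most $ie^{-\beta i}$ in absolute value. It follows that $\int_{I_i}v^2dt\le2ie^{-\beta i}$ for large $i$. For at least half of $I_i$, the state is then in
\[
B_i=\{|\rho|\le e^{-\beta i},\ v^2\le4ie^{-\beta i}\}.
\]
By~\eqref{box}, $\vol B_i=O(\sqrt i\,e^{-3\beta i/2})$. Taking $x_i=\beta'i$ with $|\lambda|<\beta'<3\beta/2$ contradicts~\eqref{BC}.

(a) Fix rationals $K>0$ and $\eta\in(0,1)$. We claim that a.s. on $\{\rho_t\to0\}$, for all large $T$,
\begin{equation}\label{tradeoff}
R_T\le K\log T\quad\Longrightarrow\quad S_T>(3-\eta)\sigma^2\log T .
\end{equation}
Suppose this fails at some large $T\in[2^{i+1},2^{i+2})$, and let $I_i=[2^i,2^{i+1}]$. By Markov's inequality, for at least half of $I_i$ the state is in
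\[
B_i=\{|\rho|+v^2\le Ci2^{-i}\},\qquad \vol B_i=O(i^{3/2}2^{-3i/2}).
\]
Since $\rho\to0$, the integral of $\dv w$ is bounded and $\int_0^T\rho^2dt=o(i)$. The stochastic integrals in $H$ have quadratic variation $O(i)$ up to time $T$, so they are $o(i)$. Throughout $I_i$ we thus have
\[
H_t\le\frac{S_T}{2\sigma^2}+o(i)\le x_i:=\Big(\frac32-\frac\eta4\Big)i\log2 .
\]
By~\eqref{BC} this happens for only finitely many $i$, which proves~\eqref{tradeoff}.

On $\Gamma$ we have $|A|\le Vu_0$ and $|V\cos\theta|\le W$. So $|\mu|\le\bar a+o(1)$ on $\C$, and~\eqref{virial} gives $S_T\le(\bar a+o(1))R_T+O(1)$. Together with~\eqref{tradeoff}, this proves (a).
\end{proof}

\subsection{The Optimal Constant in Still Air}

Let $w=0$, $W=0$, $u_0=V/r_d$ and $\bar u>u_0$. The available restoring acceleration is $a_+=V(\bar u-u_0)$ outside the circle and $a_-=V(\bar u+u_0)$ inside it. We weight the radial error accordingly:
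\[
\ell(\rho)=a_\pm|\rho|=V\bar u|\rho|-V^2\rho/r_d .
\]
Start the clock at $t=1$. Keep $f$ from~\eqref{law}, with $k_0$ satisfying~\eqref{gain} and $4\sigma^2k_0<r_d(\bar u-u_0)$. Replace the gain on $dY$ by
\begin{equation}\label{clock}
\tilde k=k_1+k_2,\qquad k_1=\frac3{Vt},\qquad k_2=\big(k(r)-t^{-1/2}\big)_+ .
\end{equation}

\begin{theorem}\label{thm:constant}
In still air, the following hold for almost every initial state. Every admissible law with $|f|\le\bar u$ satisfies
\[
\liminf_{T\to\infty}\frac1{\log T}\int_1^T\ell(\rho_t)\,dt\ge3\sigma^2\qquad\text{a.s. on }\C .
\]
Under the law~\eqref{clock}, $\C$ has probability one and the limit exists and equals $3\sigma^2$ a.s.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Near $\Gamma$ we have $\mu=V^2/r_d+Vf+o(1)$, so $-\rho\mu\le(1+o(1))\ell$. By~\eqref{virial}, on $\C$
\begin{equation}\label{equi}
S_T\le(1+o(1))\int_1^T\ell\,dt+O(1),
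\end{equation}
with equality when $f$ is given by~\eqref{law}. Since $\ell$ is comparable to $|\rho|$, the bound follows from~\eqref{tradeoff}.

\emph{A Lyapunov function for~\eqref{clock}.} In still air, direct differentiation shows that
\[
I=\frac{V^2}{r_d}\Big(r_d-\frac1V\int_{r_d}^rsf(s)\,ds-r\sin\theta\Big)=E+O_4
\]
satisfies $\F I=0$, $\partial_\psi I=Vrv/r_d$ and $\partial_\psi^2I=V^2r\sin\theta/r_d$. Put
\[
J=I+\frac{2\rho v}{t}+Kk_2^2v\sgn\rho,\qquad K=\frac{2\sigma^2V^2}{a_+}.
\]
Below, $o(1)$ refers to $E\to0$ and $t\to\infty$. Then $J=(1+o(1))E$ and $\mu=\mp a_\pm+o(1)$. The three terms of $J$ have drifts at most
\begin{gather*}
-(1-o(1))V\tilde kv^2+(1+o(1))\tfrac12\sigma^2V^2\tilde k^2,\qquad
\frac2t(v^2-\ell)+o(1)\frac Et,\\
\frac{2Kk_0}{r_d}k_2v^2-(1-o(1))Ka_+k_2^2+Kt^{-3/2}k_2|v| .
\end{gather*}
We use $\tilde k^2\le2k_1^2+2k_2^2$ and $t^{-3/2}k_2|v|\le t^{-1}k_2^2+t^{-2}v^2$. Since $2Kk_0/r_d<V$, the terms containing $k_2$ have a nonpositive sum. Also $-3v^2+2(v^2-\ell)=-2E$. Therefore
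\begin{equation}\label{clockdrift}
(\partial_t+\Lop)J\le-(2-o(1))\frac Jt+\frac{9\sigma^2+o(1)}{t^2},
\end{equation}
and $9\sigma^2$ may be replaced by $9\sigma^2/2$ wherever $k_2=0$.

Take a small neighborhood $U$ of $\Gamma$ and a late starting time. Until $T_U$, the right side of~\eqref{clockdrift} is at most $-3J/(2t)+10\sigma^2/t^2$. So $J+10\sigma^2/t$ is a supermartingale until $T_U$. From states close enough to $\Gamma$ and late enough times, it follows that $\mathbb{P}(T_U<\infty)\le\frac12$. The same inequality gives $\E[J\,\mathbb{I}_{\{t<T_U\}}]=O(1/t)$. The maximal inequality, applied to $J\,\mathbb{I}_{\{t<T_U\}}+10\sigma^2/t$, then gives $J=O(t^{-1}\log^2t)$ on $\{T_U=\infty\}$. In this paragraph a path that reaches $\Gamma$ is stopped there and counted as convergent. By Lemma~\ref{lem:volume} this does not affect the theorem.

\emph{Global convergence.} Since $\tilde k(t,\cdot)\to k$ uniformly, Steps 3 and 4 in the proof of Theorem~\ref{thm:main} apply at all late times. The drift estimate in Step 3 is strict, and the lower bounds on probabilities in Step 4 persist by continuous dependence on the coefficients. So the trajectory converges to $\Gamma$ or to $\Gamma^-$. In the second case, \eqref{virial} and~\eqref{repel} give $R_\infty+S_\infty<\infty$, which contradicts~\eqref{tradeoff}. Thus $\mathbb{P}(\C)=1$.

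\emph{The constant.} We now have $J=O(t^{-1}\log^2t)$ a.s., so $k_2=0$ eventually. From then on, \eqref{clockdrift} gives
\[
d(tJ)\le\Big(-(1-o(1))J+\frac{9\sigma^2/2+o(1)}{t}\Big)dt+dM,\qquad d\langle M\rangle\le CJ\,dt .
\]
As $tJ\ge0$, we obtain $\int_1^TE\,dt\le(9\sigma^2/2+o(1))\log T$. By the equality case of~\eqref{equi}, $\int_1^TE\,dt=(\frac32+o(1))\int_1^T\ell\,dt+O(1)$. The upper limit is therefore at most $3\sigma^2$.
\end{proof}

\begin{remark}[Origin of the Constant]
The states with $|\rho|\le1/T$ and $|v|\le T^{-1/2}$ fill a volume of order $T^{-3/2}$. By~\eqref{volume}, each unit decrease in the logarithm of the volume requires $S_T$ to grow by $2\sigma^2$. The product of $\frac32\log T$ and $2\sigma^2$ is $3\sigma^2\log T$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

With an exact range and a noisy range rate, one memoryless law achieves exact circumnavigation in all winds satisfying our standing assumption that are incompressible near the circle or have $\lambda<0$. Its rates are optimal among admissible laws, and for $\lambda>0$ no admissible law succeeds from a set of initial states of positive measure. In still air, the least possible accumulated weighted error is asymptotically $3\sigma^2\log T$.

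Two questions remain within this model. We have not settled the case in which $\lambda=0$ but the wind is compressible near the circle, where our argument that the constant $q$ in Lemma~\ref{lem:local} vanishes does not apply. We have also not determined the optimal constant in nonzero incompressible wind.

As in~\cite{Hashemi}, the model has an exact range and lets white noise enter the turn rate. Our law also switches ever faster as the error decays. Sampling, range noise or actuator lag should therefore be expected to leave a residual error. Future work may quantify that error and treat winds that vary in time.

\begin{thebibliography}{99}

\bibitem{Hashemi}
A. Hashemi, Y. Cao, D. Casbeer, and G. Yin, ``UAV circumnavigation of an unknown target without location information using noisy range-based measurements,'' arXiv:1309.6007, 2013. Journal version: \emph{J. Dyn. Syst. Meas. Control}, vol. 137, 2015.

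\bibitem{Shames}
I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, ``Circumnavigation using distance measurements under slow drift,'' \emph{IEEE Trans. Autom. Control}, vol. 57, pp. 889--903, 2012.

\bibitem{Cao13}
Y. Cao, J. Muse, D. Casbeer, and D. Kingston, ``Circumnavigation of an unknown target using UAVs with range and range rate measurements,'' in \emph{IEEE Conf. Decision and Control}, 2013, arXiv:1308.6250.

\bibitem{Matveev}
A. S. Matveev, H. Teimoori, and A. V. Savkin, ``Range-only measurements based target following for wheeled mobile robots,'' \emph{Automatica}, vol. 47, pp. 177--184, 2011.

\bibitem{Dong}
F. Dong, K. You, L. Xie, and Q. Hu, ``Coordinate-free circumnavigation of a moving target via a PD-like controller,'' arXiv:2002.06507, 2020.

\bibitem{Cao15}
Y. Cao, ``UAV circumnavigating an unknown target under a GPS-denied environment with range-only measurements,'' \emph{Automatica}, vol. 55, pp. 150--158, 2015.

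\bibitem{Singh}
A. Singh and A. Jain, ``Range-only dynamic output feedback controller for safe and secure target circumnavigation,'' arXiv:2501.08058, 2025.

\bibitem{Lazutkin}
V. F. Lazutkin, ``The existence of caustics for a billiard problem in a convex domain,'' \emph{Math. USSR Izv.}, vol. 7, pp. 185--214, 1973.

\bibitem{Kushner}
H. J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes}, MIT Press, 1984.

\bibitem{Gasiorek}
S. Gasiorek, ``On the dynamics of inverse magnetic billiards,'' arXiv:1911.08144, 2019.

\bibitem{Nair}
G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, pp. 413--436, 2004.

\bibitem{Sagawa}
T. Sagawa and M. Ueda, ``Generalized Jarzynski equality under nonequilibrium feedback control,'' \emph{Phys. Rev. Lett.}, vol. 104, 090602, 2010.

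\bibitem{Robbins}
H. Robbins and S. Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 22, pp. 400--407, 1951.

\bibitem{Nualart}
D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Ikeda}
N. Ikeda and S. Watanabe, \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed., North-Holland, 1989.

\end{thebibliography}
\end{document}
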